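\documentclass[11pt]{amsart}
\usepackage[headings]{fullpage}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corr}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]

\def\supp{\mathop{\sf supp}}
\def\dim{\mathop{\sf dim}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\eop}{\hspace*{\fill}$\square$\medskip}

\begin{document}

\title[The Degree of Redundancy]{The Degree of Redundancy of an Autonomous System}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract} \noindent This paper determines the optimal exponent of unique continuation for every nonzero autonomous system of linear partial difference equations on $\Z^n$ with constant complex coefficients. Let $\rho$ be the least codimension of a coset of a subtorus of $(\C^*)^n$ contained in the characteristic variety of the system. Then any $s$ values of a trajectory, wherever they are located, can be recovered from the remaining values within distance $O(s^{1/\rho})$, and errors are amplified by at most $\exp O(s^{1/\rho})$. It follows that every trajectory $w$ satisfies $|w| \geq e^{-N}|w(0)|$ on at least a constant times $N^\rho$ points of $[-N,N]^n$. The constants depend on the system, and for no system can $\rho$ be replaced by a larger number. A trajectory whose support grows at this least rate is supported on finitely many cosets of sub-lattices of rank $\rho$. Finally, for each fixed $d \geq n/2$, a generic controller of degree at most $d$ maximises $\min\{\rho,n\}$ among all controllers with the same number of laws.
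\end{abstract}

\maketitle

{\tiny \hspace{1cm}AMS classification: 39A14, 93B25, 13P25, 41A05} \\

\section{Introduction}

This paper is about the extent to which the values of a trajectory of a multidimensional ($n$-D) system determine one another. We use the language of behaviors of Willems \cite{w}. Thus a system is the set of all solutions $w: \Z^n \rightarrow \C^k$ of finitely many linear partial difference equations with constant complex coefficients. The equations are its laws, and the solutions are its trajectories.

There are two ways of saying that a system is autonomous. The first is that no component of $w$ can be chosen freely. The {\em degree of autonomy} $\delta$ of Wood-Rogers-Owens \cite{wo} and Napp-Rocha \cite{nr} refines this description by restricting the system to sub-lattices, and it equals the codimension of the characteristic variety. Shankar and Rocha \cite{sr} calculate it for a generic system, and use it to measure the strength of a controller. They also point to the question that lies behind it, namely which values of a trajectory determine the others. In systems theory this question has been studied for sets of a special shape, such as cones and sub-lattices \cite{v,pp,ps}.

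The second description is that no nonzero trajectory has finite support. In other words, if finitely many values of a trajectory are erased, then the laws restore them. It is this description that we refine here. Suppose that a trajectory is observed on a cube of side $N$, and that some of the observations are lost, at points over which we have no control. How many may be lost before the value at the centre is no longer determined? And if the surviving observations are only approximate, how accurately is it determined?

The degree of autonomy does not answer these questions. On $\Z^2$, the law $w(x_1+1,x_2) = w(x_1,x_2)$ and the discrete Laplace equation both have $\delta = 1$. The first admits trajectories supported on a line. For the second, Buhovsky, Logunov, Malinnikova and Sodin \cite{blms} discovered that a fixed positive fraction of all the values in a square may be lost. They also observed that this is no longer so on $\Z^3$, where a harmonic function can be supported on a plane.

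We show that the answer is given by another invariant of the characteristic variety $V \subset (\C^*)^n$. Let $\rho$ be the least codimension of a coset of a subtorus contained in $V$, where a point counts as a coset of codimension $n$. We call $\rho$ the {\em degree of redundancy}. Our principal result, Theorem 4.1, is that for every nonzero autonomous system there is a constant $c$ such that
\[
|w(0)| \leq e^{r} \max \{|w(x)| : |x| \leq r, ~x \notin E\}, \qquad r = c\,(\# E)^{1/\rho},
\]
for every trajectory $w$ and every nonempty finite set $E \subset \Z^n$. Consequently
\[
\#\{x \in \Z^n : |x| \leq N, ~|w(x)| \geq e^{-N}|w(0)|\} \geq (N/c)^{\rho}
\]
for all $N \geq 1$. The exponent is optimal for every system, because a coset in $V$ produces a trajectory supported on finitely many translates of a sub-lattice of rank $\rho$. Theorem 4.2 shows that every trajectory whose support grows this slowly is supported on finitely many translates of sub-lattices of that rank. The exponential threshold cannot in general be replaced by a subexponential one.

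Estimates of this kind are known in analysis as discrete unique continuation principles, and they enter the proofs of Anderson-Bernoulli localisation in \cite{ds,lz}. They have so far been obtained for particular classes of equations. Bou-Rabee, Cooperman and Ganguly \cite{bcg} extend the theorem of \cite{blms} to periodic planar graphs by a topological argument, and exhibit a non-planar periodic graph for which it fails. Li and Zhang \cite{lz} treat a three term relation on the triangular lattice. Li \cite{l} bounds the support for its analogue on a simplex, and Liu, Shi and Zhang \cite{lsz} make this bound quantitative. Krymskii \cite{kr} and Wang \cite{wa} study the supports of solutions of Schr\"odinger equations and of lattice eigenfunctions, the latter by methods of commutative algebra. We know of no earlier result that identifies the exponent for a general system, even for the support alone. Our theorem assumes no ellipticity, symmetry or planarity, and it allows any number of laws and unknowns. In particular it applies to periodic operators of finite range on $\Z^n$-periodic graphs, where $k$ is the number of vertices in a fundamental domain, whenever the equation has no nonzero solution of finite support.

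The proof multiplies a trajectory by a polynomial in the lattice point. If the polynomial has degree less than $m$, then the product obeys the $m$-th power of the characteristic ideal, and we show in Section 2 that it cannot then be concentrated on a few sub-lattices of rank less than $\rho$. In Section 3, which makes no reference to systems, we show that a subset of the cube with much fewer than $N^\rho$ points can always be cut down to translates of a few such sub-lattices, by a polynomial of degree much less than $N$. This is the principal new step. The two statements are combined in Section 4.

In Section 5 we return to the questions of genericity and efficiency raised in \cite{sr}. There, the generic degree of autonomy of a nonzero system with $\ell \geq k$ laws is found to be $\ell-k+1$, as long as this does not exceed $n$. The degree of redundancy behaves differently. For laws of a fixed degree $d \geq n/2$, its generic value is already $n$ when $\ell = k$. More generally, we calculate $\min\{\rho,n\}$ for the interconnection of an arbitrary system with a generic controller of such a degree, and show that no controller with the same number of laws does better. \\

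\noindent Remark: Some of the results in \cite{bcg,kr,lz,lsz} allow variable coefficients, and those are not contained in ours. Characteristic zero is also essential: Krymskii \cite{kr} constructs harmonic functions modulo 2 whose supports are fractals of dimension $\log_2 (2n)$.

\section{Torus cosets in the characteristic variety}

Let $A = \C[\sigma_1, \sigma_1^{-1}, \ldots, \sigma_n, \sigma_n^{-1}]$ be the coordinate ring of the torus $\T = (\C^*)^n$. It acts on functions on $\Z^n$ by $(\sigma^a w)(x) = w(x+a)$. As in \cite{sr}, the degree of $f \in A$ is the largest value of $|a_1| + \cdots + |a_n|$ over the monomials $\sigma^a$ that occur in it. We write $\|f\|$ for the sum of the absolute values of its coefficients, so that $\|fg\| \leq \|f\|\|g\|$.

A matrix $R$ with $k$ columns and entries in $A$ defines the system
\[
B = \mathcal{B}(R) = \{w: \Z^n \rightarrow \C^k ~|~ Rw = 0\}.
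\]
Its characteristic ideal $\mathfrak{i}$ is generated by the $k \times k$ minors of $R$. Its characteristic variety $V \subset \T$ is the zero set of $\mathfrak{i}$, that is, the set of $\lambda$ for which $R(\lambda)$ has a nonzero kernel. Let $B_0$ be the scalar system of all $w: \Z^n \rightarrow \C$ annihilated by $\mathfrak{i}$. By Cramer's rule, every component of a trajectory of $B$ belongs to $B_0$.

The system $B$ is nonzero exactly when $V \neq \emptyset$, and autonomous exactly when $V \neq \T$. Its degree of autonomy $\delta(B)$ is the codimension of $V$ \cite{wo,nr}. \\

\noindent Notation: $|\cdot|$ is the maximum norm, both on $\Z^n$ and on $\C^k$. For real $r \geq 0$, $Q_r$ is the cube $\{x \in \Z^n : |x| \leq r\}$. The cardinality of a set $E$ is $\#E$, and a maximum over the empty set is 0. By a {\em polynomial} we always mean a polynomial in the point $x$, and not an element of $A$. The pointwise product of a polynomial $p$ and a function $w$ is written $pw$. \\

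A sub-lattice $L \subset \Z^n$ is {\em primitive} if $\Z^n/L$ is torsion free. Then
\[
L^\perp = \{\zeta \in \T : \zeta^a = 1 \mbox{ for all } a \in L\}
\]
is a subtorus with character group $\Z^n/L$, and its codimension is the rank of $L$. Every subtorus arises in this way. We call the sets $\lambda L^\perp$, $\lambda \in \T$, {\em torus cosets}. \\

\noindent Definition: For a subvariety $W$ of $\T$, let $\rho(W)$ be the least codimension in $\T$ of a torus coset contained in $W$, and let $\rho(\emptyset) = \infty$. The {\em degree of redundancy} of $B$ is $\rho(B) = \rho(V)$. \\

Thus $\rho(B) = 0$ if $B$ is not autonomous, and $1 \leq \delta(B) \leq \rho(B) \leq n$ if $B$ is nonzero and autonomous.

A primitive sub-lattice $L$ grades $A$ by the group $\Z^n/L$. We write $f = \sum f_\gamma$, where $f_\gamma$ is the sum of those terms of $f$ whose exponents lie in the class $\gamma$, and we call the $f_\gamma$ the {\em $L$-components} of $f$.

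\begin{lemma}
Suppose that the $k \times k$ minors of $R$ have degree at most $d$, and let $L$ be primitive.

\noindent (i) $\lambda L^\perp \subset V$ if and only if all the $L$-components of all these minors vanish at $\lambda$.

\noindent (ii) Let $L_0$ be the smallest primitive sub-lattice containing $L \cap Q_{2d}$. Then $\lambda L^\perp \subset V$ if and only if $\lambda L_0^\perp \subset V$.
\end{lemma}

\noindent Proof: For $\zeta \in L^\perp$ we have $f(\lambda\zeta) = \sum f_\gamma(\lambda)\zeta^\gamma$, and distinct characters are linearly independent. This proves (i). Two points of $Q_d$ are congruent modulo $L$ exactly when they are congruent modulo $L_0$. Hence the minors have the same components for the two sub-lattices, and (ii) follows from (i). \eop

There are only finitely many sub-lattices $L_0$. Therefore $\rho(B)$ can be calculated by testing whether each of finitely many explicit ideals equals $A$. \\

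\noindent {\bf Example} (scalar systems with one law):

\noindent (i) Let $n = 2$, and let $f \in A$ be neither zero nor a unit. A one dimensional torus coset is the zero set of a binomial $\sigma^a - z$, where $a$ is a primitive vector and $z \in \C^*$. Hence $\rho(\mathcal{B}(f)) = 1$ if $f$ is divisible by such a binomial, and $\rho(\mathcal{B}(f)) = 2$ otherwise.

\noindent (ii) Let $f = \sum_{i=1}^n (\sigma_i + \sigma_i^{-1}) - z$ with $z \in \C$, and suppose that $f$ vanishes on $\lambda L^\perp$. Let $\gamma_1, \ldots, \gamma_n$ be the classes of the standard basis vectors in $\Z^n/L$. By Lemma 2.1, no $L$-component of $f$ consists of a single term. So each nonzero $\gamma_i$ equals $\pm\gamma_j$ for some $j \neq i$, and if $z \neq 0$ then some $\gamma_i$ is zero. The dimension of $L^\perp$ is therefore at most $\lfloor (n-1)/2 \rfloor$ if $z \neq 0$, and at most $\lfloor n/2 \rfloor$ if $z = 0$. These bounds are attained by imposing $\lambda_2 = -\lambda_1, \lambda_4 = -\lambda_3, \ldots$ on that many pairs of coordinates, and fixing the others suitably. Hence $\rho = \lfloor n/2 \rfloor + 1$ if $z \neq 0$, and $\rho = \lceil n/2 \rceil$ if $z = 0$. In all these cases $\delta = 1$. \eop

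Torus cosets give rise to sparse trajectories. The following construction generalises the examples in \cite{blms,bcg}.

\begin{proposition}
If $L$ is primitive and $\lambda L^\perp \subset V$, then $B$ contains a nonzero trajectory supported on finitely many cosets of $L$.
\end{proposition}

\noindent Proof: Write $R = \sum R_a \sigma^a$, and let $\pi: \Z^n \rightarrow \Z^n/L$ be the projection. The matrix $R(\lambda\zeta) = \sum R_a \lambda^a \zeta^{\pi(a)}$ has entries in the coordinate ring of $L^\perp$, which is a domain, and its rank is less than $k$. So it annihilates a nonzero vector $u = \sum u_\gamma \zeta^\gamma$, where the sum is finite and $u_\gamma \in \C^k$. Put $w(x) = \lambda^x u_{-\pi(x)}$. Then $(Rw)(x)$ is $\lambda^x$ times the coefficient of $\zeta^{-\pi(x)}$ in $R(\lambda\zeta)u$, and this is zero. \eop

In the rest of this section $B$ is nonzero and autonomous, and $\rho = \rho(B)$. We show that a trajectory cannot be concentrated on sub-lattices of rank less than $\rho$, even after it is multiplied by a polynomial.

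\begin{lemma}
Let $F \in A$ and $Fw = 0$. If $p$ is a polynomial of degree less than $m$, then $F^m(pw) = 0$.
\end{lemma}

\noindent Proof: Write $F = \sum z_a\sigma^a$. As $Fw = 0$, we have $F(pw) = \sum z_a\,(\sigma^a p - p)(\sigma^a w)$. Each $\sigma^a w$ is annihilated by $F$, and each $\sigma^a p - p$ is zero or has smaller degree than $p$. The lemma follows by induction on $m$. \eop

\begin{proposition}
There are constants $D, c_0 \geq 1$, depending only on $B$, with the following property. Let $L$ be a primitive sub-lattice of rank less than $\rho$, let $m \geq 1$ be an integer, and let $p$ be a polynomial of degree less than $m$. Then for all $w \in B_0$ and $b \in \Z^n$,
\[
|(pw)(b)| \leq e^{c_0 m} \max \{|(pw)(x)| : x \in b + (Q_{Dm} \setminus L)\}.
\]
\end{proposition}

\noindent Proof: Let $f_1, \ldots, f_s$ be the $k \times k$ minors of $R$. By Lemma 2.1 their $L$-components $f_{j,\gamma}$ have no common zero in $\T$, so there is an identity $1 = \sum u_{j,\gamma} f_{j,\gamma}$ in $A$. As $L$ varies, only finitely many families of nonzero components occur. We may therefore assume that the degrees and norms of the $u_{j,\gamma}$ are bounded independently of $L$. Put
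\[
F = \sum_{j,\gamma} (u_{j,\gamma})_{-\gamma}\, f_j .
\]
Then $F \in \mathfrak{i}$, and its component in the class 0 is $F_0 = \sum (u_{j,\gamma})_{-\gamma} f_{j,\gamma} = 1$. Moreover $\deg F$ and $\|F\|$ are at most some $d_1 \geq 1$ that depends only on $B$.

Let $G$ be the compact group of those $\zeta \in L^\perp$ whose coordinates have modulus 1. For $\zeta \in G$, let $\tau_\zeta$ be the automorphism $\sigma^a \mapsto \zeta^a\sigma^a$ of $A$. It preserves degrees and norms, and does not change the component in the class 0. The mean of $\tau_\zeta F$ over $G$ is $F_0 = 1$. All the $\tau_\zeta F$ lie in a real vector space of dimension $2\,\#Q_{d_1}$. So by Carath\'eodory's theorem, with $q = 2\,\#Q_{d_1} + 1$, there are automorphisms $\tau_1, \ldots, \tau_q$ of this kind such that
\[
1 = \sum_{j=1}^q \omega_j\, \tau_j F, \qquad \omega_j \geq 0, \quad \sum \omega_j = 1 .
\]
Raise this identity to the power $qm$. In each term of the expansion some $\tau_j F$ occurs at least $m$ times. Hence
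\[
1 = \sum_{j=1}^q (\tau_j F)^m H_j, \qquad \deg H_j \leq (q-1)md_1, \quad \sum \|H_j\| \leq d_1^{(q-1)m}.
\]
Now put
\[
g = \sum_j \tau_j^{-1}\big((\tau_j F)^m H_j\big) = F^m \sum_j \tau_j^{-1} H_j .
\]
The first expression shows that $g_0 = 1$, so that the exponents of $g - 1$ all lie outside $L$. The second shows that $\deg g \leq qmd_1$, that $\|g\| \leq d_1^{qm}$, and, by Lemma 2.2, that $g$ annihilates $pw$. The proposition follows on evaluating $g(pw) = 0$ at $b$, with $D = qd_1$. \eop

We next pass from one sub-lattice to several. It will be important that the radius in the following estimate involves only the constant $D$, whatever the sub-lattices are.

\begin{proposition}
Let $U$ be a nonempty union of at most $M$ primitive sub-lattices, each of rank less than $\rho$. There is a constant $c_U \geq 1$, depending only on $B$ and on these sub-lattices, such that
\[
|(pw)(a)| \leq e^{c_U m} \max \{|(pw)(x)| : x \in a + (Q_{nDm} \setminus U)\}
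\]
for all $w \in B_0$, $a \in \Z^n$, nonzero polynomials $p$ and integers $m > \deg p + M$.
\end{proposition}

\noindent Proof: We may assume that $a = 0$ and $(pw)(0) \neq 0$. Let $\mathcal{L}$ be the given family of sub-lattices. For each of its members, fix finitely many linear forms with integer coefficients whose common kernel in $\Z^n$ is that member. For $b \in U$, let $L(b)$ be the intersection of the members of $\mathcal{L}$ that contain $b$. It is primitive, and of rank less than $\rho$.

Suppose that $b \in U$ and $(pw)(b) \neq 0$. For each member of $\mathcal{L}$ that does not contain $b$, choose one of its forms that is nonzero at $b$, and let $\psi$ be the product of the chosen forms. Then $\deg \psi \leq M$ and $|\psi(b)| \geq 1$. Proposition 2.2, applied to $\psi p$ and $L(b)$, gives a point $x \notin L(b)$ such that $|x - b| \leq Dm$ and
\[
|(pw)(b)| \leq e^{c_0 m}\, |\psi(x)|\, |(pw)(x)| .
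\]
In particular $(pw)(x) \neq 0$ and $\psi(x) \neq 0$. So every member of $\mathcal{L}$ that contains $x$ also contains $b$. Thus either $x \notin U$, or $L(x)$ strictly contains $L(b)$. In the second case $L(x)$ has larger rank, as both are primitive.

Starting from $b = 0$, we therefore leave $U$ after at most $\rho \leq n$ such steps. All the points visited lie in $Q_{nDm}$. On this cube the possible factors $|\psi|$ are bounded by a fixed polynomial in $m$, and the proposition follows. \eop

\section{Polynomials on sparse subsets of the lattice}

This section is only about finite subsets of $\Z^n$, and is organised as follows. We first show that if the lines of a few directions are removed from a variety of low degree, then every function on its remaining points in $Q_N$ can be interpolated in low degree (Lemma 3.3). Induction on $n$ then describes all its points in $Q_N$ (Proposition 3.1). We next bound the size of the interpolating polynomials at most points (Lemma 3.4), and collect what we need in Theorem 3.1. Throughout, $N$, $K$ and $h$ are positive integers. \\

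\noindent Definition: Let $m \geq 0$ be real. A finite set $T \subset \C^n$ is {\em $m$-independent} if every function on $T$ is the restriction of a polynomial of degree at most $m$. A set $X \subset \C^n$ is {\em defined in degree $h$} if it is the common zero set of a family of polynomials of degree at most $h$. \\

A set $T$ fails to be $m$-independent exactly when some nonzero function $\mu$ on $T$ is orthogonal to the polynomials of degree at most $m$, in the sense that $\sum_x \mu(x)p(x) = 0$ for all such $p$.

\begin{lemma}
If $T$ is $m$-independent and $a \in \C^n$, then some polynomial of degree at most $m+1$ equals $1$ at $a$ and vanishes on $T \setminus \{a\}$.
\end{lemma}

\noindent Proof: Choose an affine function $\psi$ that vanishes at $a$ and at no point of $T \setminus \{a\}$. Let $q$ have degree at most $m$ and equal $1/\psi$ on $T \setminus \{a\}$. Then $1 - \psi q$ is as required. \eop

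The next lemma is a polynomial counterpart of Ingham's inequality for separated frequencies \cite{i}.

\begin{lemma}
Let $T \subset Q_N$, and suppose that $|x - y| \geq K$ for distinct $x, y \in T$. Then $T$ is $(36n^2N/K)$-independent.
\end{lemma}

\noindent Proof: If $K > 2N$ then $T$ has at most one point, so assume that $K \leq 2N$. Let $j$ be the least odd integer with $j \geq 16nN/K$; then $j - 1 \leq 18nN/K$. As $j$ is odd, the formula
\[
\phi(2N\sin\vartheta) = \left(\frac{\sin j\vartheta}{j\sin\vartheta}\right)^2
\]
defines a polynomial $\phi$ of degree $2(j-1)$ in one variable. It satisfies $\phi(0) = 1$, and $0 \leq \phi(t) \leq \min\{1, (2N/jt)^2\}$ for $0 < |t| \leq 2N$. Put $\Phi(x) = \phi(x_1) \cdots \phi(x_n)$. Its degree is at most $36n^2N/K$.

Fix $x \in T$, and tile $\mathbb{R}^n$ by half open cubes of side $K$ centred at the points $x + Ku$, $u \in \Z^n$. Each cube contains at most one point $y$ of $T$. If $u_i \neq 0$, then $|y_i - x_i| \geq K|u_i|/2$, and so $\phi(y_i - x_i) \leq (4nu_i)^{-2}$. Hence
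\[
\sum_{y \in T \setminus \{x\}} \Phi(y - x) \leq \Big(1 + \frac{1}{4n^2}\Big)^n - 1 < 1 .
\]
The matrix $(\Phi(y-x))_{x,y \in T}$ is thus strictly diagonally dominant, and so invertible. Therefore the translates of $\Phi$ span the functions on $T$. \eop

For $X \subset \C^n$ and nonzero $v \in \Z^n$, let $X^v = \{x : x + \C v \subset X\}$. It is the union of the lines in $X$ parallel to $v$. The next proof uses translates of the equations of $X$, as do the zero estimates of transcendence theory \cite{p}. Here they serve to thin out the support of a linear relation until Lemma 3.2 applies.

\begin{lemma}
Let $X$ be defined in degree $h$. Then the set
\[
T = (X \cap Q_N) \setminus \bigcup_{0 < |v| < K} X^v
\]
is $m$-independent for $m = 36n^2N/K + (2K)^n h$.
\end{lemma}

\noindent Proof: Suppose that a nonzero function $\mu$, supported in $T$, is orthogonal to the polynomials of degree at most $m$. Fix $v$ with $0 < |v| < K$. The support of $\mu$ does not meet $X^v$. So one of the defining polynomials $q$ of $X$ does not vanish identically on some line $x + \C v$ with $\mu(x) \neq 0$. Hence the functions
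\[
\mu_j(x) = q(x + jv)\mu(x), \qquad j = 0, 1, 2, \ldots
\]
are not all zero. Let $j$ be least with $\mu_j \neq 0$. As $T \subset X$, we have $j \geq 1$.

If $\mu(x + v) \neq 0$, then $\mu_{j-1}(x+v) = 0$ gives $q(x + jv) = 0$, and hence $\mu_j(x) = 0$. Thus the support of $\mu_j$ is a nonempty subset of the support of $\mu$, and no two of its points differ by $v$. Moreover $\mu_j$ is orthogonal to the polynomials of degree at most $m - h$.

Replace $\mu$ by $\mu_j$, and repeat this step for each $v$ with $0 < |v| < K$. There are fewer than $(2K)^n$ of them. We arrive at a nonzero function that is orthogonal to the polynomials of degree at most $36n^2N/K$, and whose support consists of points at mutual distance at least $K$. This contradicts Lemma 3.2. \eop

We write $\C L$ for the complex span of a sub-lattice $L$, and extend homomorphisms of lattices $\C$-linearly.

\begin{proposition}
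Let $\eta > 0$. There are a constant $c(n,\eta)$ and primitive sub-lattices $L_1 = 0, L_2, \ldots, L_M$ of $\Z^n$, not necessarily distinct, with surjections $\pi_i: \Z^n \rightarrow \Z^{n_i}$ whose kernels are the $L_i$, all depending only on $n$ and $\eta$, such that the following holds. For all $N$ and $h$, and every $X$ defined in degree $h$, we can write $X \cap Q_N = T_1 \cup \cdots \cup T_M$, where

\noindent (i) $T_i + \C L_i \subset X$;

\noindent (ii) $\pi_i(T_i)$ is $m_i$-independent, and $m_1 + \cdots + m_M \leq \eta N + c(n,\eta)h$.
\end{proposition}

\noindent Proof: We use induction on $n$. For $n = 0$ take $M = 1$ and $m_1 = 0$. For $n \geq 1$, fix $K \geq 72n^2/\eta$. Let $\pi_1$ be the identity, and let $T_1$ be the set of Lemma 3.3. We may then take $m_1 = \eta N/2 + (2K)^n h$.

Every other point of $X \cap Q_N$ lies in $X^v$ for some primitive vector $v$ with $|v| < K$. For each such $v$ fix a surjection $\pi_v: \Z^n \rightarrow \Z^{n-1}$ with kernel $\Z v$. There is a positive integer $b$, independent of $N$, such that all the $\pi_v$ map $Q_N$ into the cube $Q_{bN}$ of $\Z^{n-1}$. Choose linear coordinates $(y,t)$ on $\C^n$ with $y = \pi_v(x)$, and expand the defining polynomials of $X$ in powers of $t$. The coefficients define a set $X_v \subset \C^{n-1}$ in degree $h$, and $X^v = \pi_v^{-1}(X_v)$.

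Apply the inductive hypothesis to $X_v \cap Q_{bN}$, with $\eta' = \eta/(2b(2K)^n)$. It gives sub-lattices $L'_j$, surjections $\pi'_j$ and sets $T'_j$. Add to our list the sub-lattices $\pi_v^{-1}(L'_j)$, the surjections $\pi'_j \circ \pi_v$, and the sets $\pi_v^{-1}(T'_j) \cap Q_N$. These sets cover $X^v \cap Q_N$ and satisfy (i). They contribute at most $\eta' bN + c(n-1,\eta')h$ to the sum in (ii). As there are fewer than $(2K)^n$ vectors $v$, (ii) follows. \eop

So far we have no bound on the size of the interpolating polynomials. To obtain one we use, as in the determinant method \cite{bp}, the fact that a nonzero integer determinant is at least 1 in absolute value. Given a list $x_1, \ldots, x_s$ of distinct points, we say that a polynomial {\em separates} $x_i$ if it equals 1 at $x_i$ and vanishes at $x_1, \ldots, x_{i-1}$.

\begin{lemma}
Let $x_1, \ldots, x_s$ be distinct points of $Q_N$, let $m \geq 0$, and let $0 < \theta \leq 1$. Consider those $x_i$ that are separated by some polynomial of degree at most $m$. For all but at most $\theta s$ of them, this polynomial can be chosen to be bounded by $16^{nN/\theta}$ on $Q_N$.
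\end{lemma}

\noindent Proof: The polynomials $\prod_j \binom{t_j + N}{\alpha_j}$ in $t = (t_1, \ldots, t_n)$, with $\alpha_1 + \cdots + \alpha_n \leq m$, form a basis of the polynomials of degree at most $m$. Let $u(x)$ be the vector of their values at $x \in Q_N$. Its entries are non-negative integers whose sum is at most $H = 4^{nN}$, so its euclidean norm is at most $H$.

Let $u_i$ be the component of $u(x_i)$ orthogonal to $u(x_1), \ldots, u(x_{i-1})$, and let $d_i \leq H$ be its norm. The points under consideration are those with $d_i > 0$. The product of their $d_i^2$ is the Gram determinant of linearly independent integer vectors, hence it is at least 1. It follows that at most $\theta s$ of them have $d_i < H^{-1/\theta}$. For each of the others, the polynomial with coefficient vector $u_i/d_i^2$ separates $x_i$, and it is bounded on $Q_N$ by $H/d_i \leq H^{2/\theta}$. \eop

For a finite set $T$, let $X_h(T)$ be the common zero set of all the polynomials of degree at most $h$ that vanish on $T$. This is the finite degree closure used in the polynomial method \cite{nw}. A polynomial of degree at most $h$ is determined on $X_h(T)$ by its values on $T$, so
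\begin{equation}
\dim \{p|_{X_h(T)} : \deg p \leq h\} \leq \# T .
\end{equation}

\begin{thm}
Let $\eta > 0$. There are primitive sub-lattices $L_1 = 0, L_2, \ldots, L_M$ and a constant $c_1 \geq 1$, depending only on $n$ and $\eta$, with the following property. Let $\rho$ be an integer with $1 \leq \rho \leq n$, and let $U$ be the union of those $L_i$ whose rank is less than $\rho$. Let $h \leq N$ and $T \subset Q_N$. Say that a polynomial $p$ isolates a point $a \in T$ if
\[
p(a) = 1, \qquad p = 0 \mbox{ on } T \setminus (a + U), \qquad \deg p \leq \eta N + c_1 h .
\]
(i) Every $a \in T$ is isolated by some polynomial, unless $a + \C L_i \subset X_h(T)$ for some $L_i$ of rank at least $\rho$.

\noindent (ii) Suppose that $\# T < \binom{h+\rho}{\rho}$, and let $0 < \theta \leq 1$. Then all but at most $\theta\,\#T$ points of $T \cap Q_h$ are isolated by polynomials bounded by $e^{c_1N/\theta}$ on $Q_N$.
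\end{thm}

\noindent Proof: Apply Proposition 3.1, with $\eta/2$ in place of $\eta$, to $X = X_h(T)$. Replace each $T_i$ by $T_i \cap T$, so that $T$ is their union. For $a \in T$, apply Lemma 3.1 to $\pi_i(T_i)$ and $\pi_i(a)$, and compose with $\pi_i$. This gives a polynomial $p_{i,a}$ of degree at most $m_i + 1$ that equals 1 at $a$ and vanishes on $T_i \setminus (a + L_i)$. Choose $c_1$ so large that $c_1 \geq 4nM^2 \log 16$, and that for all $N$ and $h$,
\[
2\sum_{i=1}^M (m_i + 1 + 2nh) \leq \eta N + c_1 h .
\]

(i) If $a + \C L_i \not\subset X$, then $T_i$ does not meet $a + L_i$, and so $p_{i,a}$ vanishes on all of $T_i$. If this is the case for every $L_i$ of rank at least $\rho$, then $\prod_i p_{i,a}$ isolates $a$.

(ii) By (1), $X$ contains no affine subspace of dimension $\rho$. So $T_i$ is empty whenever $L_i$ has rank at least $\rho$.

For each $i$ we arrange the points of $T_i \cup (T \cap Q_h)$ in two lists. Order the cosets of $L_i$ that meet this set in any way. The first list goes through the cosets in this order, and the second goes through them in the opposite order. In both lists, the points of a coset that lie in $Q_h$ come before its other points.

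Let $a \in T \cap Q_h$. In either list, every predecessor of $a$ lies in $T_i \setminus (a + L_i)$ or in $Q_h \setminus \{a\}$. The Lagrange polynomial that equals 1 at $a$ and vanishes on $Q_h \setminus \{a\}$ has degree $2nh$. Its product with $p_{i,a}$ therefore separates $a$ in both lists, and has degree at most $m_i + 1 + 2nh$.

Apply Lemma 3.4 to each of the $2M$ lists, with these degrees and with $\theta/2M$ in place of $\theta$. At most $\theta\,\#T$ points are exceptional for one list or another. For any other $a \in T \cap Q_h$, let $p$ be the product of the $2M$ polynomials given by the lemma. Then $p(a) = 1$, $\deg p \leq \eta N + c_1 h$, and $|p| \leq 16^{4M^2nN/\theta} \leq e^{c_1N/\theta}$ on $Q_N$. A point of $T_i \setminus (a + L_i)$ precedes $a$ in one of the two lists for $i$, so $p$ vanishes there. Hence $p$ isolates $a$. \eop

\section{Recovery of a trajectory}

We now return to systems. Throughout this section $B$ is nonzero and autonomous, and $\rho = \rho(B)$.

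We first fix the constants, in the following order. Let $D$ be as in Proposition 2.2, and put $\eta = 1/(2nD)$. Let $L_1, \ldots, L_M$, $U$ and $c_1$ be given by Theorem 3.1, and let $c_U$ be given by Proposition 2.3. Finally let $\kappa$ be the least integer with
\[
\kappa \geq 2 + 2nD(c_1 + M + 1).
\]
All these depend only on $B$.

Suppose that $N \geq \kappa h$, and put $m = \lfloor \eta N + c_1 h \rfloor + M + 1$. Then $h + nDm \leq N/2 + \kappa h/2 \leq N$, and in particular $m \leq N$. So Proposition 2.3 gives
\begin{equation}
|(pw)(a)| \leq e^{c_U N} \max \{|(pw)(x)| : x \in Q_N \setminus (a + U)\}
\end{equation}
for all $w \in B_0$, $a \in Q_h$, and polynomials $p$ of degree at most $\eta N + c_1 h$.

For $w \in B_0$, $t \geq 0$ and an integer $N \geq 0$, let
\[
\nu(t,N) = \#\{x \in Q_N : |w(x)| > t\}.
\]

\begin{proposition}
There is a constant $c_2 \geq 1$, depending only on $B$, with the following property. If $w \in B_0$, and if $h$ is a positive integer with $N \geq \kappa h$ and $\nu(t,N) < \binom{h+\rho}{\rho}$, then
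\[
\nu(e^{c_2 h}t, N - \kappa h) \leq \tfrac12\, \nu(t,N).
\]
\end{proposition}

\noindent Proof: Put $\theta = \frac12 (2\kappa + 1)^{-n}$ and $c_2 = (c_U + c_1/\theta)\kappa$. For $z \in h\Z^n \cap Q_{N - \kappa h}$, let $T_z$ be the set of points of $z + Q_{\kappa h}$ at which $|w| > t$. This cube lies in $Q_N$, so $\#T_z < \binom{h+\rho}{\rho}$. We claim that $|w| > e^{c_2h}t$ at no more than $\theta\,\#T_z$ points of $z + Q_h$.

As $B_0$ is shift invariant, it suffices to prove the claim for $z = 0$. Points outside $T_0$ do not contribute. Apply Theorem 3.1 (ii) to $T_0 \subset Q_{\kappa h}$. Let $a \in T_0 \cap Q_h$ be a point that is not exceptional, and let $p$ be the polynomial that isolates it. At each point of $Q_{\kappa h} \setminus (a + U)$, either $p = 0$ or $|w| \leq t$. So (2), with $\kappa h$ in place of $N$, gives
\[
|w(a)| \leq e^{c_U \kappa h}\, e^{c_1 \kappa h/\theta}\, t = e^{c_2h}t,
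\]
and the claim follows.

The cubes $z + Q_h$ cover $Q_{N - \kappa h}$, and no point lies in more than $(2\kappa+1)^n$ of the cubes $z + Q_{\kappa h}$. Summing the claim over $z$ completes the proof. \eop

The principal result follows by iterating this proposition over level sets, in the manner of De Giorgi \cite{dg}.

\begin{thm}
Let $B$ be a nonzero autonomous $n$-D system, and let $\rho$ be its degree of redundancy. There is a constant $c \geq 1$, depending only on $B$, such that the following hold.

\noindent (i) Let $E$ be a nonempty finite subset of $\Z^n$, and let $r = c\,(\#E)^{1/\rho}$. Then for all $w \in B$ and $a \in \Z^n$,
\[
|w(a)| \leq e^r \max \{|w(x)| : x \in (a + Q_r) \setminus E\}.
\]
(ii) For all $w \in B$ and $N \geq 1$,
\[
\#\{x \in Q_N : |w(x)| \geq e^{-N}|w(0)|\} \geq (N/c)^\rho .
\]
If $\rho$ is replaced by any larger real number, then (i) and (ii) are both false, whatever the value of $c$.
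\end{thm}

\noindent Proof: (i) By shifting and taking components, we may assume that $a = 0$ and $w \in B_0$. Put
\[
c_3 = \frac{2\rho}{1 - 2^{-1/\rho}}, \qquad c = c_3 \max\{\kappa, c_2\}.
\]
Let $s_j = 2^{-j}\,\#E$, and let $J$ be the largest index with $s_J \geq 1$. For $0 \leq j \leq J$, put $h_j = \lceil \rho s_j^{1/\rho} \rceil$. Then $h_j \leq 2\rho s_j^{1/\rho}$, and so
\[
\binom{h_j + \rho}{\rho} > \Big(\frac{h_j}{\rho}\Big)^\rho \geq s_j, \qquad \sum_{j=0}^J h_j \leq c_3 (\#E)^{1/\rho}.
\]
Let $t_0$ be the maximum of $|w|$ on $Q_r \setminus E$, and let $N_0 = \kappa(h_0 + \cdots + h_J)$. As $N_0 \leq r$, we have $\nu(t_0, N_0) \leq s_0$. Define
\[
t_{j+1} = e^{c_2h_j}t_j, \qquad N_{j+1} = N_j - \kappa h_j .
\]
By Proposition 4.1 and induction, $\nu(t_j, N_j) \leq s_j$ for $0 \leq j \leq J+1$. But $N_{J+1} = 0$ and $s_{J+1} < 1$. Hence $|w(0)| \leq t_{J+1} \leq e^r t_0$.

(ii) This is clear if $w(0) = 0$. Otherwise let $E$ be the set in question; it contains 0. If $r = c\,(\#E)^{1/\rho}$ were at most $N$, then (i) would give $|w(0)| < e^{r - N}|w(0)|$, which is absurd.

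Finally, by Proposition 2.1 and a shift, there is a trajectory with $w(0) \neq 0$ whose support has $O(N^\rho)$ points in $Q_N$. It violates (ii) for any larger exponent. The deduction of (ii) from (i) for this trajectory is valid for any exponent, so it violates (i) as well. \eop

The points at which the observations fail need not be known in advance.

\begin{corr}
Let $s$ be a positive integer, and suppose that $r = c\,(2s)^{1/\rho} \leq N$. Let $y: Q_N \rightarrow \C^k$ be any function. If each of the trajectories $w, w' \in B$ is within $\epsilon$ of $y$ at all but at most $s$ points of $Q_N$, then $|w - w'| \leq 2\epsilon e^r$ on $Q_{N - r}$.
\end{corr}

\noindent Proof: Apply Theorem 4.1 (i) to $w - w'$, with a set $E$ of $2s$ points that contains both exceptional sets. \eop

\noindent Remark: The number $\kappa$ depends only on $n$ and $D$. By the effective Nullstellensatz \cite{b}, $D$ can be bounded in terms of $n$ and the degrees of the minors of $R$. When $t_0 = 0$, the constant $c_2$ plays no role in the proof above. Hence a trajectory with $w(0) \neq 0$ is nonzero at no fewer than $(N/c')^\rho$ points of $Q_N$, where $c' = \kappa c_3$ can be bounded in terms of $n$, $k$ and the degree of the laws alone. \\

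\noindent Remark: The threshold in Theorem 4.1 (ii) cannot in general be subexponential. Consider the discrete heat equation, defined on $\Z^2$ by $4\sigma_1 - \sigma_2^{-1} - 2 - \sigma_2$. This element is irreducible and is not a binomial, so $\rho = 2$. For $j = x_1 + N \geq 0$, put $w(x) = 4^{-j}\binom{2j}{j + x_2}$. This extends to a trajectory, by solving the equation backwards one line at a time. We have $w(0) \geq 1/(2N+1)$, and Hoeffding's inequality gives $0 \leq w(x) \leq \exp(-x_2^2/2N)$ on $Q_N$. So for $t \geq 0$, the inequality $|w| \geq e^{-t}|w(0)|$ holds at only $O(N^{3/2}(t + \log 2N)^{1/2})$ points of $Q_N$. This is $o(N^2)$ if $t = o(N)$. \\

We end the section with the trajectories for which the lower bound is attained up to a constant.

\begin{thm}
Let $B$ be a nonzero autonomous $n$-D system with degree of redundancy $\rho$, and let $w \in B$. Then
\[
\liminf_{N \rightarrow \infty} N^{-\rho}\, \#(\supp w \cap Q_N) < \infty
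\]
if and only if $w$ is supported on finitely many cosets of sub-lattices of rank $\rho$.
\end{thm}

\noindent Proof: Such a union of cosets has $O(N^\rho)$ points in $Q_N$. For the converse we may assume that $w \in B_0$. In each $L_i$ of rank at least $\rho$, fix a primitive sub-lattice $L'_i$ of rank $\rho$. Suppose that $S = \supp w$ is not covered by finitely many cosets of the $L'_i$. Then for every $J$ we can choose $a_1, \ldots, a_J \in S$, no two of which are congruent modulo any $L'_i$.

Let $N$ be so large that $h = \lfloor N/\kappa \rfloor$ is at least $J$ and all the $a_j$ lie in $Q_h$. Put $T = S \cap Q_N$. No polynomial isolates $a_j$, for otherwise (2) would give $w(a_j) = 0$. So by Theorem 3.1 (i), $X_h(T)$ contains an affine subspace $\Pi_j$ of the form $a_j + \C L'_i$. It contains none of the other chosen points.

For each $j$, there is therefore a product $\psi_j$ of $J - 1$ affine functions that is nonzero at $a_j$ and vanishes on $\Pi_{j'}$ for all $j' \neq j$. Its multiples by polynomials of degree at most $h - J$ restrict to a space of dimension $\binom{h - J + \rho}{\rho}$ on $\Pi_j$. By (1),
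\[
\#T \geq J\binom{h - J + \rho}{\rho}.
\]
The lower limit in the theorem is thus at least $J/(\rho!\,\kappa^\rho)$. As $J$ is arbitrary, it is infinite. \eop

\section{Efficiency of controllers}

Attaching a controller $C$ to a system $B$ results in the system $B \cap C$. Its characteristic variety is contained in that of $B$, so $\rho(B \cap C) \geq \rho(B)$. By Theorem 4.1, an increase in $\rho$ means that the controlled system tolerates the loss of more observations. Following the treatment of the degree of autonomy in \cite{sr}, we ask how large an increase can be achieved with a given number of laws.

Let $B = \mathcal{B}(R)$ be any system, not necessarily autonomous. For $\ell \geq 1$, put
\[
V_\ell = \{\lambda \in \T : \dim \ker R(\lambda) > \ell\}.
\]
This is a subvariety of $V$. It depends only on $B$, because $\ker R(\lambda)$ is the set of $u \in \C^k$ for which $x \mapsto \lambda^x u$ is a trajectory. As in \cite{sr}, $\mathcal{M}_{\ell,k}(d)$ denotes the affine space of $\ell \times k$ matrices over $A$ whose entries have degree at most $d$.

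\begin{thm}
(i) Every controller $C$ defined by $\ell$ laws satisfies $\rho(B \cap C) \leq \rho(V_\ell)$.

\noindent (ii) Let $d \geq n/2$ be an integer. There is a nonempty Zariski open subset of $\mathcal{M}_{\ell,k}(d)$ whose matrices all define controllers $C$ with $\rho(B \cap C) \geq \min\{\rho(V_\ell), n\}$. These controllers therefore maximise $\min\{\rho(B \cap C), n\}$ among all controllers with $\ell$ laws, of whatever degree.
\end{thm}

\noindent Proof: For an $\ell \times k$ matrix $R'$, let $V(R')$ be the characteristic variety of $B \cap \mathcal{B}(R')$. It is the set of $\lambda$ for which $R'(\lambda)$ is not injective on $\ker R(\lambda)$. Hence it contains $V_\ell$, and this proves (i).

For (ii) it suffices to show that, for $R'$ in a nonempty open subset of $\mathcal{M} = \mathcal{M}_{\ell,k}(d)$, every torus coset of positive dimension in $V(R')$ lies in $V_\ell$. Suppose that one does not. We can write it as $\lambda L^\perp$, where $\lambda \notin V_\ell$ and $L$ has rank less than $n$. The minors that define $V(R')$ have degree bounded independently of $R' \in \mathcal{M}$. So by Lemma 2.1 (ii) we may assume that $L$ belongs to a fixed finite list. For each $L$ in this list, choose a nonzero $u \in \Z^n$ orthogonal to $L$, and write $t^u = (t^{u_1}, \ldots, t^{u_n})$. Then $(R', \lambda)$ belongs to one of the finitely many sets
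\[
Z_u = \{(R', \lambda) \in \mathcal{M} \times (\T \setminus V_\ell) : \lambda t^u \in V(R') \mbox{ for all } t \in \C^*\},
\]
each of which is closed in $\mathcal{M} \times (\T \setminus V_\ell)$.

We bound the dimension of $Z_u$. Fix $\lambda \notin V_\ell$, and an index $i$ with $u_i \neq 0$. Only finitely many points of the curve $\lambda t^u$ lie in $V_\ell$. So we can choose $n+1$ points on it, outside $V_\ell$, whose $i$-th coordinates are distinct. As $2d + 1 \geq n + 1$, the monomials $\sigma_i^{-d}, \ldots, \sigma_i^d$ span the functions on these points. Evaluation at them is therefore a linear surjection $\mathcal{M} \rightarrow (\C^{\ell \times k})^{n+1}$.

At each of these points the kernel of $R$ has dimension at most $\ell$. The $\ell \times k$ complex matrices that are not injective on it thus form a proper closed subset of $\C^{\ell \times k}$. Hence the fibre of $Z_u$ over $\lambda$ is empty, or has codimension at least $n+1$ in $\mathcal{M}$. It follows that $\dim Z_u < \dim \mathcal{M}$. The complement of the closures of the projections of the $Z_u$ to $\mathcal{M}$ is the required open set. \eop

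\begin{corr}
Let $\ell \geq k$ and $d \geq n/2$. There is a nonempty Zariski open subset of $\mathcal{M}_{\ell,k}(d)$ each of whose matrices defines either the zero system, or a system whose degree of redundancy is $n$. For each of these systems there is an $\epsilon > 0$ such that every trajectory satisfies $|w| \geq e^{-N}|w(0)|$ on at least a fraction $\epsilon$ of $Q_N$, for all $N \geq 1$.
\end{corr}

\noindent Proof: Apply Theorem 5.1 with $R = 0$, for which $V_\ell$ is empty, and then apply Theorem 4.1 (ii). \eop

\noindent Remark: Some lower bound on $d$ is necessary. Let $n \geq 4$, and let $f = z + \sum (a_i\sigma_i + b_i\sigma_i^{-1})$ be generic of degree 1. The equations
\[
\sum_{i \leq 3} a_i\lambda_i = 0, \qquad \sum_{i \leq 3} b_i\lambda_i^{-1} = 0, \qquad z + \sum_{i \geq 4} (a_i\lambda_i + b_i\lambda_i^{-1}) = 0
\]
have a solution in $\T$, the first two describing the intersection of a line and a conic in the projective plane. Then $f$ vanishes on the torus coset $(t\lambda_1, t\lambda_2, t\lambda_3, \lambda_4, \ldots, \lambda_n)$, $t \in \C^*$, and so $\rho < n$. \\

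\noindent Remark: We have stated genericity for each fixed degree, and not in the direct limit topology of \cite{sr}. This too is necessary when $n \geq 2$. An open subset of the direct limit $A$ that contains $f$ also contains $(1 - t\sigma_1)f$ for all but finitely many $t \in \C$, and for $t \neq 0$ this law defines a system with $\rho \leq 1$.

\end{document}
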